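# Gaps in the spectral density of random graphs with degree-degree correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support of the limiting spectral density is determined for random graphs with arbitrary degree-degree correlations, provided the degrees are bounded and at least two. Allowing bounded random edge weights and a degree-dependent diagonal, we prove that a point lies in a gap exactly when a finite system of inequalities is solvable. The spectral weight above each gap is the total frequency of a set of degrees, so there are finitely many gaps. For the connectivity matrix the support is found in closed form, and periodicity of the degrees along a walk turns out to be neither necessary nor sufficient for a gap. If vertices of degree one are admitted, the closed form extends apart from one window of width $1/4$ in $\lambda^2$, in which three degrees can produce arbitrarily many gaps.

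## 1. Introduction

For the classical ensembles of random matrix theory, the location of the spectrum can be read from a formula for the density. For sparse random graphs there is usually no such formula. The density is specified by a distributional equation [1–3], which is solved by sampling, and sampling cannot distinguish a gap from a region of very small density.

Rogers, Pérez Vicente, Takeda and Pérez Castillo [4] derived equations of this kind for graphs whose generalised degrees are constrained up to a level $L$. They compared three descriptions of one ensemble. The continuous spectrum had four components at level $L=2$, two when only the degree-degree correlations were kept ($L=1$), and one when these too were discarded. They attributed the gaps to periodicity in the degrees met along a walk. This raises a question which appears not to have been studied: which degree-degree correlations open a gap, where does it lie, and how much of the spectrum is on each side?

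The closest results concern either deterministic trees or disorder on a fixed lattice. The spectrum of a biregular tree is classical [5]. Periodic operators on trees have finitely many bands, whose weights are quantised by Sunada's theorem [6, 7]; a short proof was given by Banks et al. [8]. A similar formula for band weights holds for the mean-field Dyson equation [9]. On a periodic tree, or in a mean-field model with finitely many types, there are only finitely many cavity fields at each energy. On a random tree there are in general uncountably many.

For independent potentials on a lattice, the spectrum is given by the theorem of Kunz and Souillard [10]. Finiteness of the number of gaps has been extended to certain ergodic backgrounds in one dimension [11]. For one-dimensional Markov models, gaps are characterised by invariant unions of intervals, which in general may need arbitrarily many components [12].

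We show that in the $L=1$ ensembles, with bounded degrees of at least two, one interval for each degree is enough. The reason is that, in a gap, the sign of a cavity field depends only on the degree of its vertex. This gives an exact criterion for gaps and a quantisation of the band weights, for weighted matrices and Laplacians as well as for the connectivity matrix. In the last case the criterion can be solved explicitly.

Section 2 defines the ensembles, and Section 3 establishes the sign property. Section 4 gives the general criterion, its solution for the connectivity matrix, and a partial extension to graphs with leaves. Examples, including those of [4], are treated in Section 5, and Section 6 concludes.

## 2. Ensemble definitions

Each vertex belongs to one of $n<\infty$ classes. Class $a$ has frequency $p_a>0$ and degree $k_a\ge1$, and we write
$$q_a=k_a-1,\qquad r_a=\sqrt{k_a-1}.$$
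The classes at the two ends of an edge have a symmetric joint distribution $P(a,b)$, whose marginal is proportional to $k_ap_a$. We write $a\sim b$ if $P(a,b)>0$. For the $L=1$ ensembles of [4], the classes are simply the degrees. Letting several classes share a degree also covers bipartite graphs and block models with prescribed degrees.

The local limit of these graphs is the following random tree. The root $o$ has class $a$ with probability $p_a$, and then has $k_a$ children. Any other vertex of class $a$ has $q_a$ children. The classes of the children are drawn independently from $P(b|a)$.

On this tree we consider the symmetric matrix $M$ with diagonal entry $V_a\in\mathbb R$ at each vertex of class $a$, and entry $J_{vw}$ on each edge $vw$. Given the classes, the weights are independent. The law of a weight depends only on the unordered pair of classes at its ends, and has compact support $\mathcal J_{ab}\subset\mathbb R$. The main cases are:

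- the connectivity matrix $C$, with $V_a=0$ and $J=1$;
- the Laplacian, with $V_a=k_a$ and $J=-1$;
- the symmetrised random walk, with $V_a=0$ and $J=(k_ak_b)^{-1/2}$.

Writing $\langle\cdots\rangle$ for the ensemble average, the spectral density is the probability measure $\rho$ defined by
$$\int f\,d\rho=\big\langle f(M)_{oo}\big\rangle .$$
By convergence of moments, it is the limiting mean eigenvalue distribution of the corresponding finite graphs. We denote its support by $\Sigma$, and call a bounded component of $\mathbb R\setminus\Sigma$ a *gap*. Like every local limit of finite graphs, the tree is symmetric under reversal of an edge:
$$\Big\langle\sum_{w\sim o}F(o,w)\Big\rangle=\Big\langle\sum_{w\sim o}F(w,o)\Big\rangle \tag{1}$$
for every bounded measurable function $F$ of the tree and a directed edge. Here the sums run over the neighbours of $o$.

A tree with classes and weights is *admissible* if every vertex of class $a$ has degree $k_a$, and every edge joins classes $a\sim b$ and has its weight in $\mathcal J_{ab}$. The following is the usual argument of [10].

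**Lemma 1.** *The set $\Sigma$ is the closure of the union of the spectra of all admissible trees.*

*Proof.* The random tree is almost surely admissible, which gives one inclusion.

Conversely, let $\lambda$ be in the spectrum of an admissible tree, and let $f\ge0$ be continuous with $f(\lambda)>0$. Then $f(M)$ is a non-zero positive operator, so $f(M)_{vv}>0$ for some $v$. The norms of all the matrices are uniformly bounded, so we may approximate $f$ by a polynomial. It follows that $f(M)_{oo}>0$ whenever a sufficiently large ball about $o$ has the same classes, and nearly the same weights, as the ball about $v$. This event has positive probability, so $\int f\,d\rho>0$. ∎

## 3. Cavity fields outside the spectrum

In this section all degrees are at least two, and $\lambda$ is a real number outside $\Sigma$.

### 3.1. Branches

A *branch* is one of the two rooted trees obtained by cutting an edge of an admissible tree. Its class is the class of its root.

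The spectrum of a branch $B$ is contained in $\Sigma$. To see this, attach two copies of $B$ with equal weights to one vertex of a neighbouring class, and complete the result to an admissible tree. This is possible because that vertex has degree at least two. The functions supported on the two copies, and antisymmetric under their exchange, form an invariant subspace on which $M$ acts as $M_B$.

We may therefore define
$$g(B)=\big[(\lambda-M_B)^{-1}\big]_{\rm root,\,root},\qquad |g(B)|\le \frac1{{\rm dist}(\lambda,\Sigma)}.$$
If the root has class $a$ and carries branches $B_t$ with weights $J_t$, the Schur complement formula shows that $g(B)\neq0$ and
$$h(B):=\frac1{g(B)}=\lambda-V_a-\sum_{t=1}^{q_a}\frac{J_t^2}{h(B_t)}. \tag{2}$$
We call $h(B)$ the *cavity field*. For $M=C$, equation (2) is the recursion of [4], with $\Delta=-ig$.

The fields are bounded away from zero and infinity, uniformly in $B$. Each is continuous and strictly increasing in $\lambda$ on every component of $\mathbb R\setminus\Sigma$, since $\partial_\lambda g<0$. Similarly, at a vertex $v$ of an admissible tree, the *full field* $H_v=1/[(\lambda-M)^{-1}]_{vv}$ is finite and non-zero, and is given by (2) with $k_a$ terms in the sum.

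### 3.2. Signs

**Proposition 2.** *Suppose that all degrees are at least two and $\lambda\notin\Sigma$. For each class $a$, all cavity fields and all full fields of class $a$ have one and the same sign $\sigma_a$.*

*Proof.* Call a *residual* of class $a$ any number
$$\eta=\lambda-V_a-\sum_{t=1}^{k_a-2}J_t^2\,g(B_t),$$
where the branches and weights are ones that may be attached to a vertex of class $a$. It is the effective diagonal entry of a vertex on a path once its side branches have been eliminated.

*Step 1.* If $a\sim b$, $J\in\mathcal J_{ab}$, and $\eta,\zeta$ are residuals of classes $a,b$, then
$$\eta\zeta\notin[0,4J^2]. \tag{3}$$
Take a doubly infinite path with all weights equal to $J$ and classes alternating between $a$ and $b$. Attach the side branches defining $\eta$ and $\zeta$ to alternate vertices. This tree is admissible, so $\lambda-M$ is invertible, and hence so is its Schur complement on the path. That complement has period two, with diagonal entries $\eta,\zeta$ and off-diagonal entries $-J$. Its Fourier symbol has determinant $\eta\zeta-4J^2\cos^2(\theta/2)$, which must therefore be non-zero for all $\theta$. This proves (3). In particular, no residual vanishes.

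*Step 2.* Consider either a ray $v_0,v_1,\dots$ starting at the root of a branch, or a doubly infinite path $(v_i)_{i\in\mathbb Z}$ in an admissible tree. Let $\eta_i$ be the residual formed by the side branches at $v_i$, and let $s_i$ be its sign. We claim that the field at $v_0$ has sign $s_0$.

Let $\psi=(\lambda-M)^{-1}\delta_{v_0}$, write $\psi_i=\psi(v_i)$, and let $J_i$ be the weight of $v_iv_{i+1}$. Eliminating the side branches gives
$$\eta_i\psi_i-J_{i-1}\psi_{i-1}-J_i\psi_{i+1}=\delta_{i0},$$
with $J_{-1}=0$ for a ray. Multiply by $s_i\psi_i$ and sum, which is legitimate because $\psi\in\ell^2$ and the coefficients are bounded:
$$s_0\psi_0=\sum_i|\eta_i|\psi_i^2-\sum_i(s_i+s_{i+1})J_i\psi_i\psi_{i+1}. \tag{4}$$
A term of the last sum vanishes if $s_i\ne s_{i+1}$. Otherwise $\eta_i\eta_{i+1}>4J_i^2$ by (3), and so
$$2|J_i\psi_i\psi_{i+1}|\le\tfrac12|\eta_i|\psi_i^2+\tfrac12|\eta_{i+1}|\psi_{i+1}^2 .$$
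Hence $s_0\psi_0\ge0$. Since $\psi_0$ is the reciprocal of the field at $v_0$, the claim follows.

*Step 3.* As there are no leaves, a ray from the root of a branch can be taken through any chosen child. By Step 2, the cavity field has the sign of the residual formed by the other children. Replacing the chosen child's branch and weight therefore does not change the sign. Any two branches of class $a$ are related by $q_a$ such replacements, so they have a common sign $\sigma_a$.

Every residual of class $a$ can be completed to a branch by adding one child, so it too has sign $\sigma_a$. Finally, every vertex of an admissible tree lies on a doubly infinite path, and Step 2 gives the same sign for its full field. ∎

The estimate in Step 2 is a quadratic-form version of the classical threshold $1/4$ for continued fractions [13]. Step 1 is where the symmetry of $P(a,b)$ enters. Step 3 uses the freedom to change one neighbour at a time, which is generally lost at level $L\ge2$.

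## 4. The support of the spectral density

### 4.1. General case

**Theorem 3.** *Suppose that all degrees are at least two. A real number $\lambda$ lies outside $\Sigma$ if and only if there are numbers $l_a<u_a$, with $l_au_a>0$, such that*
$$l_a+\frac{q_aJ^2}{l_b}<\lambda-V_a<u_a+\frac{q_aJ^2}{u_b}\qquad\text{for all }a\sim b,\ J\in\mathcal J_{ab}. \tag{5}$$
*For any such solution, $\sigma_a$ is the sign of $u_a$, and*
$$\rho\big((\lambda,\infty)\big)=\sum_{a:\,u_a<0}p_a. \tag{6}$$
*In particular, there are at most $2^n-2$ gaps.*

Only the extreme values of $J^2$ on each $\mathcal J_{ab}$ matter, so (5) is a finite system. Since $-1/h$ is increasing on each half-line, (5) is equivalent to
$$\lambda-V_a-\frac{q_aJ^2}{h}\in(l_a,u_a)\qquad\text{for all }a\sim b,\ J\in\mathcal J_{ab},\ h\in[l_b,u_b]. \tag{7}$$

*Proof. Necessity.* Choose $\varepsilon>0$ so that $[\lambda-\varepsilon,\lambda+\varepsilon]$ does not meet $\Sigma$. With $B$ ranging over the branches of class $a$, put
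$$l_a=\inf_B h(B;\lambda-\varepsilon),\qquad u_a=\sup_B h(B;\lambda+\varepsilon).$$
By Section 3.1 these numbers are finite and non-zero, and $l_a<u_a$. By Proposition 2 and continuity in $\lambda$, they have the same sign.

Given $a\sim b$, $J\in\mathcal J_{ab}$ and a branch $B$ of class $b$, attach $q_a$ copies of $B$ with weight $J$ to a root of class $a$. Equation (2) gives
$$l_a\le\lambda-\varepsilon-V_a-\frac{q_aJ^2}{h(B;\lambda-\varepsilon)}.$$
Letting $h(B;\lambda-\varepsilon)$ tend to $l_b$ proves the first inequality in (5). The second follows in the same way at $\lambda+\varepsilon$.

*Sufficiency.* By compactness, (7) continues to hold for every $\lambda'$ in some interval $U=(\lambda-\varepsilon,\lambda+\varepsilon)$. We take $2\varepsilon<\min_a(u_a-l_a)$.

Cut a branch at depth $R$. At each vertex of class $a$ in the last generation, replace the diagonal entry by $\lambda-(l_a+u_a)/2$. Call the resulting finite matrix $M_R$. For $\lambda'\in U$, apply Gaussian elimination to $\lambda'-M_R$, working towards the root.

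We claim that the pivot at each vertex of class $a$ lies in $[l_a,u_a]$. In the last generation this holds by construction. At any other vertex the pivot is given by the recursion (2), so it is the average of $q_a$ numbers of the form (7), and the claim follows by induction. No pivot vanishes, and so $M_R$ has no eigenvalue in $U$.

An admissible tree is infinite. By cutting a distant edge and taking $R$ large, any ball in it can be placed inside such a truncated branch, away from the root and the last generation. The spectral measure at any vertex is therefore a limit in moments of measures giving no mass to $U$. The supports are uniformly bounded, so the convergence is also weak. Thus $U\cap\Sigma=\emptyset$.

The same convergence, at the root of a branch $B$ of class $a$, shows that $g(B)$ is the limit of the reciprocal of the last pivot. Hence $h(B)\in[l_a,u_a]$, which identifies $\sigma_a$.

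*The weight above $\lambda$.* We use the Bethe formula for the logarithmic potential, as Banks et al. [8] do for periodic trees. Let ${\rm Im}\,z>0$, and let $H$ be the full field of the root at $z$. Let $g_{v\to w}=1/h_{v\to w}$ refer to the branch rooted at $v$ that is left by cutting the edge $vw$. Then
$$H=z-M_{oo}-\sum_{w\sim o}J_{ow}^2\,g_{w\to o},\qquad Y_w:=1-J_{ow}^2\,g_{o\to w}g_{w\to o}=\frac{H}{h_{o\to w}}.$$
Both $H$ and $h_{o\to w}$ lie in the upper half-plane, so the principal logarithms of $H$ and $Y_w$ are analytic in $z$. We claim that
$$\int\log(z-x)\,\rho(dx)=\Big\langle\log H-\frac12\sum_{w\sim o}\log Y_w\Big\rangle. \tag{8}$$
Indeed, by (1),
$$-\frac12\,\partial_z\Big\langle\sum_{w\sim o}\log Y_w\Big\rangle=\Big\langle\sum_{w\sim o}\frac{J_{ow}^2\,g_{o\to w}\,\partial_zg_{w\to o}}{Y_w}\Big\rangle=\Big\langle\frac1H\sum_{w\sim o}J_{ow}^2\,\partial_zg_{w\to o}\Big\rangle .$$
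The right side of (8) therefore has derivative $\langle1/H\rangle$, as does the left. Both sides are $\log z+o(1)$ as $z\to i\infty$, which proves (8).

Now let $z\to\lambda$ and take imaginary parts. By Proposition 2, $H$ and all the $h_{o\to w}$ tend to non-zero real numbers of the same sign. Hence $\arg Y_w\to0$, while $\arg H$ tends to $\pi$ if that sign is negative and to $0$ otherwise. Bounded convergence gives (6).

Distinct components of $\mathbb R\setminus\Sigma$ give distinct values of (6). There are thus at most $2^n$ components, two of which are unbounded. ∎

Once $\Sigma$ and the signs are fixed, the proof of (6) uses only admissibility and the symmetry (1). It therefore applies to every local limit of finite graphs that is almost surely an admissible tree and has class frequencies $p_a$. In particular, passing to a tree-like ensemble at a higher level $L$, with the same $p_a$ and $P(a,b)$, cannot put spectrum into these gaps or move weight across them.

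### 4.2. Case of the connectivity matrix

For $M=C$ the density is even, since trees are bipartite. Define
$$I_{ab}=\big[\,|r_a-r_b|,\ r_a+r_b\,\big],\qquad \lambda_*=\max\Big\{0,\ \max_{a\sim b\sim c}\min(r_a-r_b,\ r_b-r_c)\Big\},$$
and
$$S=[0,\lambda_*]\ \cup\bigcup_{a\sim b,\ k_a,k_b\ge2}I_{ab}. \tag{9}$$
We use the known fact [5] that the biregular tree with degrees $k_a,k_b\ge2$ has spectrum $\{0\}\cup I_{ab}\cup(-I_{ab})$. Note that $\lambda_*>0$ exactly when the degree can decrease at two consecutive steps of a path.

**Theorem 4.** *Let $M=C$ and suppose that all degrees are at least two. Then $\Sigma=S\cup(-S)$. For positive $\lambda\notin S$,*
$$\rho\big((\lambda,\infty)\big)=\sum_{a\in\mathcal H(\lambda)}p_a,\qquad \mathcal H(\lambda)=\{a:\ r_a-r_b>\lambda\text{ for some }b\sim a\}. \tag{10}$$
*There are at most $n-1$ gaps in $(0,\infty)$.*

*Proof.* Let $\lambda>0$ lie outside $S$. Every pair $a\sim b$ is then either *flat*, meaning $r_a+r_b<\lambda$, or *steep*, meaning $|r_a-r_b|>\lambda$. Call the members of $\mathcal H(\lambda)$ *hubs*; they are the upper ends of the steep pairs.

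A hub has $r_a>\lambda$, so it belongs to no flat pair. Since $\lambda>\lambda_*$, it is not the lower end of a steep pair either. Thus every pair either is flat and joins two non-hubs, or is steep and joins a hub to a non-hub below it. Take
$$[l_a,u_a]=\begin{cases}[-\Lambda,\ \lambda-r_a]&\text{if $a$ is a hub},\\ [\lambda-r_a,\ \lambda+r_a]&\text{if $a$ is not a hub and }r_a<\lambda,\\ [\lambda,\ \lambda+r_a]&\text{if $a$ is not a hub and }r_a\ge\lambda,\end{cases} \tag{11}$$
with $\Lambda$ large. We check (7) for $a\sim b$ and $h\in[l_b,u_b]$, recalling that $q_a=r_a^2$.

1. If neither class is a hub, then $r_a,r_b<\lambda$ and $h\ge\lambda-r_b>r_a$. Hence $\lambda-r_a^2/h\in(\lambda-r_a,\lambda)$.
2. If $b$ is a hub, then $h\le\lambda-r_b<-r_a$. Hence $\lambda-r_a^2/h\in(\lambda,\lambda+r_a)$.
3. If $a$ is a hub, then $0<l_b\le h\le\lambda+r_b<r_a$. Hence $\lambda-r_a^2/h\in(-\Lambda,\lambda-r_a)$ for large $\Lambda$.

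Theorem 3 now gives $\lambda\notin\Sigma$, together with (10).

Conversely, the biregular tree with classes $a\sim b$ is admissible, so $\Sigma$ contains $0$ and every $I_{ab}$. Suppose next that $0<\lambda<\lambda_*$. Choose $a\sim b\sim c$ with $r_a-r_b>\lambda$ and $r_b-r_c>\lambda$.

Apply the first part of the proof to the ensemble whose only pair is $a\sim b$. There $b$ is not a hub, so the branch with generations $b,a,b,a,\dots$ has a positive field. In the ensemble whose only pair is $b\sim c$, the class $b$ is a hub, so the branch $b,c,b,c,\dots$ has a negative field. Both are branches of class $b$ in the original ensemble. Proposition 2 therefore forces $\lambda\in\Sigma$. As $\Sigma$ is closed, it contains $S$.

Finally, the sets $\mathcal H(\lambda)$ are nested. By (10) they are non-empty and distinct in distinct gaps. None contains a class of minimal degree, so there are at most $n-1$ of them. ∎

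### 4.3. Graphs with leaves

We keep $M=C$ and now admit classes of degree one, assuming that some degree is at least two. These classes have $r_a=0$, and they are included in the definition of $\lambda_*$. Let $S'$ be the set (9) together with the points $\sqrt{k_b}$, for each class $b$ adjacent to a class of degree one. Put
$$W=\{\lambda>0:\ \lambda_*^2-\tfrac14<\lambda^2\le\lambda_*^2\}.$$

**Theorem 5.** *Under these assumptions, $S'\setminus W\subseteq\Sigma\cap[0,\infty)\subseteq S'$.*

*Proof. Upper inclusion.* The non-zero eigenvalues of a star with $k$ edges are $\pm\sqrt k$, so consider an admissible tree $T$ that is not a star.

In $T$, the neighbour of a leaf, of class $b$ say, has a neighbour of some class $a$ with $k_a\ge2$. If $r_a\le2r_b$ then $r_b\in I_{ab}$, and otherwise $r_b\le\lambda_*$. In both cases $r_b\in S$. Consequently, on a component $U$ of $(0,\infty)\setminus S'$, every edge of $T$ is flat throughout or steep throughout, including the edges at leaves. Call the upper ends of the steep edges of $T$ hubs. As before, every edge at a hub is steep and leads down to a non-hub.

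The tree $T$ is exhausted by finite subtrees $F$ that contain all the neighbours of each of their hubs. Fix $\lambda\in U$ and eliminate $\lambda-C_F$ towards a root. The bounds on $h$ in cases 1–3 give, by induction:

- a non-hub with at most $q_a$ children has its pivot in the interval (11);
- a hub with at least $q_a$ children has a pivot less than $\lambda-r_a<0$.

These statements cover every vertex other than the root. They also cover the root if we choose it to be a hub or, failing that, a vertex with a neighbour outside $F$.

If neither choice is possible, then $F=T$ and all its edges are flat. Take a leaf as the root. Its neighbour, of class $b$, is joined by a flat edge to a non-leaf, so $\lambda-r_b>1$. The last pivot is then at least $\lambda-1/(\lambda-r_b)>0$.

Thus no $C_F$ has an eigenvalue in $U$. By convergence of the spectral measures, $T$ has no spectrum in $U$, and Lemma 1 gives the inclusion.

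*Lower inclusion.* Stars supply the points $\sqrt{k_b}$, and a star or a biregular tree supplies $0$. By Lemma 1, we may apply Theorem 4 to the ensemble formed by the pairs with both degrees at least two. This supplies the intervals $I_{ab}$. It also supplies $[0,\lambda_*]$, unless $\lambda_*>0$ is attained by a triple $a\sim b\sim c$ with $k_c=1$.

In that case let $\lambda>0$ satisfy $\lambda^2\le\lambda_*^2-\frac14$. Then
$$\lambda<r_a-r_b,\qquad \delta:=r_b^2-\lambda^2\ge\tfrac14 .$$
A branch of class $b$ whose children are all leaves has $g=-\lambda/\delta$. For $k_b\le m\le k_a$, take the biregular tree with degrees $m$ and $k_b$, and attach $k_a-m$ such branches to each vertex on the first side. Giving the two sides the classes $a$ and $b$ makes this tree admissible.

Eliminating the attached branches leaves diagonal entries $\lambda+(k_a-m)\lambda/\delta$ on the first side and $\lambda$ on the second. Rescaling the two sides by reciprocal factors turns this operator into $s_m-C$ on the biregular tree, where
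$$s_m=\sqrt{\lambda^2+(k_a-m)\lambda^2/\delta}.$$
It therefore suffices to find $m$ with
$$\sqrt{m-1}-r_b\le s_m\le\sqrt{m-1}+r_b. \tag{12}$$

The first inequality holds at $m=k_b$ and fails at $m=k_a$. Let $m$ be the largest value at which it holds. Since $\lambda^2/\delta=r_b^2/\delta-1\le4r_b^2-1$,
$$s_m^2=s_{m+1}^2+\frac{\lambda^2}{\delta}<(\sqrt m-r_b)^2+4r_b^2-1\le(\sqrt{m-1}+r_b)^2,$$
where the last step uses $\sqrt m+\sqrt{m-1}\ge2r_b$. This proves (12). ∎

Theorem 5 determines the support completely whenever $W$ is empty or is covered by the intervals $I_{ab}$ in (9). We do not determine the support in the uncovered part of $W$. Section 5.3 shows that the formula can fail there.

## 5. Examples

Throughout this section $M=C$. Unless stated otherwise, classes are named by their degrees. Any symmetric $P(a,b)$ with the stated pattern of non-zero entries may be used, since the support depends only on that pattern.

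### 5.1. The ensembles of Rogers et al.

The first example of [4] has $2\sim2$, $3\sim3$, $4\sim4$ and $2\sim4$. Its support was found numerically to be close to $[-2\sqrt3,2\sqrt3]$. By Theorem 4 it is exactly this interval.

In their comparison of levels of approximation, the $L=1$ ensemble has $3\sim2\sim4$, with $(p_2,p_3,p_4)=(12,4,3)/19$. Here $\lambda_*=0$ and the two intervals in (9) overlap, so
$$\Sigma=\big[-\sqrt3-1,\ 1-\sqrt2\,\big]\cup\{0\}\cup\big[\sqrt2-1,\ \sqrt3+1\big].$$
For small positive $\lambda$ the hubs are the degrees $3$ and $4$. Each band therefore has weight $7/19$, and the peak at zero has weight $5/19$. The exact $L=2$ solution in [4] has the same central peak, and the rest of its support lies within these bands, as required by the remark after Theorem 3.

### 5.2. Periodicity

The degrees along a non-backtracking walk form a Markov chain with transition probabilities $P(b|a)$. In the last example this chain has period two.

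Now rearrange the same degrees as $2\sim3\sim4$. The period is still two, with every second vertex of degree $3$. However, $\lambda_*=\sqrt3-\sqrt2$, and
$$\Sigma=\big[-\sqrt2-\sqrt3,\ \sqrt2+\sqrt3\big].$$
There is no gap, although both of the biregular trees in this ensemble have gaps next to zero.

In the other direction, take the degree $2$ together with the degrees $k_j=(3j+1)^2+1$ for $j=1,\dots,n-1$. Allow the pairs $2\sim2$ and $2\sim k_j$. The chain is irreducible and aperiodic, yet
$$S=[0,2]\cup[3,5]\cup\dots\cup[3n-3,\,3n-1].$$
This attains the bound of $n-1$ gaps in Theorem 4. By (10), the weight of the band $[3j,3j+2]$, for $j\ge1$, is the frequency of the degree $k_j$.

For the gap next to zero, Theorem 4 gives the exact condition. When all degrees are at least two, zero is isolated in $\Sigma$ if and only if the degree alternately rises and falls, strictly, along every path. This implies period two, but is stronger. For instance, consider a bipartite ensemble in which every left class may be joined to every right class. Zero is isolated exactly when the least degree $k$ on one side exceeds the greatest degree $k'$ on the other, and the gap then ends at $\sqrt{k-1}-\sqrt{k'-1}$.

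### 5.3. Three degrees and many gaps

Take $1\sim2\sim k$ with $k\ge5$, so that $\lambda_*=1$. Let $\lambda=\sqrt{1-\delta}$ with $0<\delta<1$, and put $x=\delta(k-1+\delta)$, which increases with $\delta$.

The only admissible tree with no vertex of degree $k$ is the path on three vertices, which has no eigenvalue in $(0,1)$. In any other admissible tree, eliminate the vertices of degrees one and two. After multiplication by $\lambda$, the Schur complement is
$${\rm diag}\Big(\frac{m_v-x}{\delta}\Big)-C'. \tag{13}$$
Here $m_v$ is the number of pendant paths of length two at $v$. The matrix $C'$ is the connectivity matrix of a tree with degrees $k-m_v$, so $\|C'\|\le2\sqrt{k-1}$.

If $x$ is an integer with $1\le x\le k-2$, choose $m_v=x$ for all $v$. Then (13) is $-C'$ on an infinite regular tree, which is not invertible. Hence $\lambda\in\Sigma$.

If instead $x$ is half an odd integer and $x\le\frac14\sqrt{k-1}$, every diagonal entry of (13) has modulus at least
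$$\frac1{2\delta}>\frac{k-1}{2x}\ge2\sqrt{k-1}.$$
The operator (13) is then invertible for every admissible tree, throughout a fixed neighbourhood of $\lambda$. Hence $\lambda\notin\Sigma$.

These two kinds of point alternate, and those of the second kind have $\delta<\frac14$. At least $\lfloor\frac14\sqrt{k-1}\rfloor$ distinct gaps therefore meet $W$, although $n=3$. So the exclusion of leaves in Theorems 3 and 4 is necessary, and the window in Theorem 5 cannot simply be omitted.

## 6. Conclusions

For random graphs with degree-degree correlations and bounded degrees of at least two, the support of the spectral density can be found without solving the distributional cavity equation. It is determined by the finite system (5), and the weight above each gap is a sum of degree frequencies. For the connectivity matrix, the support consists of the spectra of the permitted biregular trees and one further interval about zero. That interval has positive length exactly when the degree can fall twice in succession.

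Two questions remain within the $L=1$ ensembles. The first is the structure of the support inside the window $W$ when leaves are present; we have not shown that it contains only finitely many gaps. The second is whether the exponential bound of Theorem 3 can be approached for general diagonal terms. It would also be useful to find a counterpart of Proposition 2 for the community ensembles of [4]. There the cavity fields are matrices, and their signatures are the natural replacement for the signs used here.
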